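# PrivKVM by Symmetry: A Short Proof of Privacy and of Convergence without Clipping

Claude

*Autonomous unpublished manuscript*

***Abstract*—PrivKVM, due to Ye, Hu, Meng and Zheng, estimates the mean value of each key by repeatedly collecting perturbed key-value pairs. Its main guarantee is that it satisfies local differential privacy and that its bias vanishes as the number of iterations grows. The original convergence argument omits the protocol's clipping step and replaces random counts by their expectations. In this paper, we derive convergence from one observation: all holders of a key have the same expected weight in the estimate. The proof is exact for every population size, every key with at least one holder, and every budget schedule fixed in advance. It also omits clipping, and uses an explicit rule for estimates outside $[-1,1]$. We show that the omission is necessary: with clipping, the convergence claim is false for any fixed population and total budget, although it holds if the population tends to infinity first. Privacy holds in both cases.**

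## I. INTRODUCTION

Local differential privacy (LDP) lets a collector learn statistics from users who do not trust it. With key-value data, a user must hide both which keys she holds and what their values are. She must therefore sometimes report a value for a key she lacks, and these invented values distort the mean. In PrivKVM [1], the collector counters this by feeding its latest estimate back as the invented value for the next iteration.

The main result of [1] has two parts. The protocol satisfies $\epsilon$-LDP (Theorems 4.1 and 5.2 there), and its expected estimate converges to the true mean (Theorem 5.3, supported by Theorem 5.1). The second part is proved by following counts through key perturbation, discretization and calibration, and then solving a recurrence whose coefficients are ratios of expected counts.

We avoid these calculations by looking at how far the estimate *moves* in one iteration. Invented values do not move it on average. Each genuine value pulls it toward itself, and by symmetry all genuine values have the same expected weight. Thus the estimate moves toward their mean, and the weight never has to be computed. Our contributions are as follows.

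- We prove convergence without clipping from a single identity, which also yields preservation of unbiasedness and the geometric formula behind virtual iterations. It requires a key with at least one holder and budgets fixed in advance.
- We specify how to feed back an unclipped estimate outside $[-1,1]$, a case the original proof does not treat. Only the collector changes, and privacy and exact convergence then hold for the same protocol.
- We show that Theorem 5.3 of [1], read literally for the printed algorithm with clipping, is false. For that algorithm we prove the large-population version.

Section II discusses earlier work, and Section III defines the protocols. Sections IV and V prove privacy and convergence. Section VI, on which those proofs do not depend, treats clipping. Section VII concludes.

## II. RELATED WORK

Ye et al. [1] build their protocol on Warner's randomized response [2]. The protocol and the idea that its bias contracts in each iteration are theirs, and theirs is the only earlier proof of convergence that we know. Ye et al. [3] later propose an extension, PrivKVM\*, whose analysis we have not compared with ours.

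Other works replace the estimator. Sun et al. [4] invert the transition probabilities of the three possible reports to obtain unbiased counts. Ma and Wang [5] study general three-element randomized response and point out that a ratio of unbiased estimators need not be unbiased. Gu et al. [6] give a consistent one-round estimator and observe that many iterations inflate the variance of PrivKVM. They also calculate privacy loss from joint output probabilities and sketch this calculation for PrivKVM. Section IV is a compact form of that standard argument, and we claim no novelty for it.

The ingredients of our convergence proof are classical elsewhere. Symmetry makes the mean of a nonempty Bernoulli sample unbiased [7]. Repeated imputation converges at a rate governed by the fraction of missing information [8]. Our rule for out-of-range estimates is a signed form of inverse-probability weighting [9]. Finally, McGlinchey and Mason [10] study the bias caused by restricting the range of a private mechanism, which is the phenomenon behind Theorem 6.1.

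## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Local Differential Privacy

A *transcript* is the list of all messages exchanged in a run.

**Definition 1 ($\epsilon$-LDP).** A protocol satisfies $\epsilon$-LDP if replacing the entire data of one user changes the probability of each transcript by a factor of at most $e^\epsilon$.

### B. Randomized Response

For $x\in[-1,1]$, a *sign with mean $x$* equals $y\in\{-1,1\}$ with probability $(1+xy)/2$. Given a key budget $\epsilon_1\ge0$ and a value budget $\epsilon_2>0$, define $a,b\in[0,1)$ by

$$\frac{1+a}{1-a}=e^{\epsilon_1},\qquad \frac{1+b}{1-b}=e^{\epsilon_2}.$$

The value perturbation of [1] turns $x$ into a sign with mean $x$ and flips it with probability $(1-b)/2$. The result is a sign with mean $bx$.

### C. Problem Definition

There are $n$ users and $d$ keys. Each user holds some of the keys, with one value in $[-1,1]$ for each. Fix a key $k$ whose set $H$ of holders is nonempty, and let $v_i$ be the value of holder $i$. The frequency and mean of $k$ are

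$$f=\frac{|H|}{n},\qquad m=\frac1{|H|}\sum_{i\in H}v_i .$$

PrivKVM starts from a constant $m^{(0)}\in[-1,1]$ and runs $c$ iterations, each with fresh randomness. Iteration $r$ has budgets $\epsilon_{1r}\ge0$ and $\epsilon_{2r}>0$. The budgets are fixed in advance, may depend on $c$, and total at most $\epsilon$. With $t=m^{(r-1)}$, an iteration proceeds as follows. The collector treats every key as it treats $k$.

1. **Feedback.** The collector sends each user $i$ a *filler* $g_i$ for key $k$, an independent sign with mean $t$.
2. **Local perturbation protocol (LPP).** Each user samples a key $j$ uniformly. If she holds $j$, she sets $s=1$ and lets $x$ be its value. Otherwise she sets $s=-1$ and lets $x$ be its filler. She draws a sign $y$ with mean $bx$. Using an independent coin, she sends $(j,\langle1,y\rangle)$ with probability $(1+as)/2$, and $(j,\langle0,0\rangle)$ otherwise.
3. **Calibration.** Let $R$ be the set of users $i$ who sent a report $(k,\langle1,y_i\rangle)$, and put $z_i=y_i/b$. The new estimate $m^{(r)}$ is the average of $z_i$ over $R$. If $R$ is empty, a case left undefined in [1], we keep $m^{(r)}=t$.

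The law of a report is affine in $x$. Hence the privately drawn uniform filler in the first iteration of [1] amounts to $m^{(0)}=0$.

Since the average can leave $[-1,1]$, we distinguish two versions.

- **Clipped PrivKVM** moves the average to the nearest point of $[-1,1]$. This is the printed algorithm. Indeed, the two calibrated counts in [1, Algorithm 4] have sum $|R|$ and difference $\sum_{i\in R}z_i$, so clipping them to $[0,|R|]$ clips the average.
- **Unclipped PrivKVM** keeps the average, as the proofs in [1] do. When $|t|>1$, no sign has mean $t$. In that case we let the collector send fair signs $g_i$ and use $z_i=(1+tg_i)\,y_i/b$.

The two versions coincide until an estimate first leaves $[-1,1]$.

## IV. PRIVACY: A PRODUCT FORMULA

*Theorem 4.1:* LPP satisfies $(\epsilon_1+\epsilon_2)$-LDP, and both versions of PrivKVM satisfy $\epsilon$-LDP.

PROOF. Given the fillers, a user's report has the law

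$$\Pr[j,\langle0,0\rangle]=\frac{1-as}{2d},\qquad \Pr[j,\langle1,y\rangle]=\frac{(1+as)(1+bxy)}{4d}. \tag{1}$$

Whatever her data, $1\pm as\in[1-a,1+a]$ and $1+bxy\in[1-b,1+b]$. Replacing her data therefore changes (1) by a factor of at most $e^{\epsilon_1+\epsilon_2}$.

The probability of a transcript is the product of the probabilities of its messages given the preceding ones. Her data enter only through one factor (1) per iteration. The product thus changes by a factor of at most $\prod_r e^{\epsilon_{1r}+\epsilon_{2r}}\le e^\epsilon$. ∎

The proof also allows the budgets and the stopping time to depend on earlier messages, provided that every run spends at most $\epsilon$. This covers the privacy of the adaptive variant PrivKVM$^+$ of [1].

## V. CONVERGENCE: A SYMMETRY ARGUMENT

### A. The Main Theorem

Let $\lambda_r=\mathbb E\big[\,|R\cap H|/|R|\,\big]$ be the expected share of genuine reports in iteration $r$. Throughout, $0/0$ is read as $0$.

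*Theorem 5.1:* In unclipped PrivKVM, for every $n$, every key with $f>0$ and every budget schedule fixed in advance,

$$\mathbb E[m^{(c)}]-m=(m^{(0)}-m)\prod_{r=1}^c(1-\lambda_r). \tag{2}$$

Moreover, $|\mathbb E[m^{(c)}]-m|\le2\big(1-\frac f{2d}\big)^c$, which tends to $0$ as $c\to\infty$.

PROOF. Condition on the iterations before $r$, so that $t=m^{(r-1)}$ is fixed. Users enter $R$ independently, holders with probability $(1+a)/(2d)$ and others with probability $(1-a)/(2d)$, regardless of the past, the fillers and the value coins. Given $R$, the variable $z_i$ therefore has mean $v_i$ for a holder and $t$ for a non-holder. This includes the case $|t|>1$, since a fair sign $g$ satisfies $\mathbb E[(1+tg)v_i]=v_i$ and $\mathbb E[(1+tg)g]=t$.

Now $m^{(r)}-t=\sum_{i\in R}(z_i-t)/|R|$, and non-holders contribute zero on average. By symmetry, the weight $\mathbb E[\mathbf 1_{i\in R}/|R|]$ is the same for all holders. These weights sum to $\lambda_r$, so

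$$\mathbb E[m^{(r)}-t\mid\text{past}]=\frac{\lambda_r}{|H|}\sum_{i\in H}(v_i-t)=\lambda_r(m-t). \tag{3}$$

Each estimate takes finitely many values, so we may average over the past. Iteration $r$ thus multiplies the bias by $1-\lambda_r$, which is (2). Finally, $1\ge\lambda_r\ge\mathbb E|R\cap H|/n\ge f/(2d)$. ∎

### B. Unbiasedness, Virtual Iterations and the Rate

The related formulas of [1] need no separate analysis in the unclipped protocol.

**Unbiasedness.** By (3), $\mathbb E[m^{(r-1)}]=m$ implies $\mathbb E[m^{(r)}]=m$. This is Theorem 5.1 of [1], under the hypothesis its proof uses, namely that the estimate fed back has expectation $m$.

**Virtual iterations.** If all key budgets are equal, then $\theta=1-\lambda_r$ does not depend on $r$. Equation (2) becomes $\mathbb E[m^{(c)}]-m^{(0)}=(m-m^{(0)})(1-\theta^c)$. Comparing with $c=1$ gives

$$\mathbb E[m^{(c)}]=m^{(0)}+\big(\mathbb E[m^{(1)}]-m^{(0)}\big)\frac{1-\theta^c}{1-\theta}.$$

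This is the formula of [1, Theorem 6.1], with the exact coefficient for finite $n$.

**Rate.** Put $p_r=e^{\epsilon_{1r}}/(1+e^{\epsilon_{1r}})\ge1/2$, and let $n\to\infty$ with $d$, $f$ and $p_r$ fixed. The law of large numbers and bounded convergence give

$$1-\lambda_r\ \longrightarrow\ \frac{(1-f)(1-p_r)}{fp_r+(1-f)(1-p_r)}\ \le\ 1-f. \tag{4}$$

This limit is the contraction factor used in [1].

## VI. CLIPPING: WHAT FAILS AND WHAT REMAINS

We first show that Theorem 5.1 cannot be extended to the printed algorithm. The argument applies to any correction that keeps the estimate in range, including the replacement of outliers by earlier estimates suggested in [1].

*Theorem 6.1:* Let $M\in[-1,1]$ be computed from the transcript of an $\epsilon$-LDP protocol with $n$ users. Consider the two data sets in which every user holds $k$, with all values $+1$ or all values $-1$. On at least one of them,

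$$|\mathbb E[M]-m|\ge\frac{2}{1+e^{n\epsilon}}.$$

Consequently, for fixed $n$ and $\epsilon$, the bias of clipped PrivKVM fails to tend to zero on at least one of these data sets.

PROOF. Write $\mathbb E_+$ and $\mathbb E_-$ for the two expectations, and let $B$ be the larger absolute bias. Changing the users one at a time changes each transcript probability by a factor of at most $e^{n\epsilon}$. Since $1-M\ge0$,

$$B\ge\mathbb E_+[1-M]\ge e^{-n\epsilon}\,\mathbb E_-[1-M]\ge e^{-n\epsilon}(2-B).$$

Rearranging gives the bound. By Theorem 4.1 it applies to clipped PrivKVM for every $c$, and it does not depend on $c$. ∎

In a large population, however, clipping has little effect.

*Theorem 6.2:* In clipped PrivKVM, let $f>0$, let the budgets be fixed in advance, and put $b_r=\tanh(\epsilon_{2r}/2)$. The two sides of (2) differ by at most

$$2\sqrt{d/n}\;\sum_{r=1}^c\frac1{b_r}.$$

In particular, with $d$, $f$, $c$ and the budgets fixed,

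$$\limsup_{n\to\infty}\big|\mathbb E[m^{(c)}]-m\big|\le2(1-f)^c .$$

PROOF. See Appendix A. ∎

Together with (4), this shows that the product formula in [1] is the large-population limit of the printed algorithm.

## VII. CONCLUSION

This paper reduces the convergence of unclipped PrivKVM to the symmetry among the holders of a key. The resulting identity is exact at every population size, and the same protocol satisfies $\epsilon$-LDP. With clipping, convergence fails for a fixed population and total budget, and holds when the population limit is taken first.

These accuracy results concern bias only. The unclipped estimate can have very large variance, so they are no reason to abandon clipping in practice. The separate high-probability bound stated in [1, Theorem 5.4] is not addressed here.

## APPENDIX

### A. Proof of Theorem 6.2

PROOF. In iteration $r$, let $u$ be the estimate before clipping, and put $\Delta_r=m^{(r)}-u$ and $N=|R|$. The derivation of (3) applies to $u$, so

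$$\mathbb E[m^{(r)}]-m=(1-\lambda_r)\big(\mathbb E[m^{(r-1)}]-m\big)+\mathbb E[\Delta_r]. \tag{5}$$

If $N=0$, then $\Delta_r=0$. Otherwise, given the past and $R$, the estimate $u$ is an average of $N$ independent variables with values $\pm1/b_r$. Its conditional mean $\mu$ lies in $[-1,1]$, and its conditional variance is at most $1/(b_r^2N)$. Clipping moves $u$ to the nearest point of $[-1,1]$, so $|\Delta_r|\le|u-\mu|$. Since $1/N\le2/(N+1)$ for $N\ge1$,

$$\mathbb E[\Delta_r^2]\le\frac2{b_r^2}\,\mathbb E\Big[\frac1{N+1}\Big].$$

The users enter $R$ independently, with probabilities $\pi_i$ equal to $p_r/d$ for holders and $(1-p_r)/d$ for the others. Hence

$$\mathbb E\Big[\frac1{N+1}\Big]=\int_0^1\prod_i(1-\pi_i\tau)\,d\tau\le\int_0^\infty e^{-\tau\sum_i\pi_i}\,d\tau=\frac{d}{n\rho_r},$$

where $\rho_r=fp_r+(1-f)(1-p_r)\ge f/2$. Thus $|\mathbb E[\Delta_r]|\le b_r^{-1}\sqrt{2d/(n\rho_r)}$. Iterating (5), the two sides of (2) differ by at most

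$$\sum_{r=1}^c\frac1{b_r}\sqrt{\frac{2d}{n\rho_r}}\ \le\ 2\sqrt{\frac d{nf}}\;\sum_{r=1}^c\frac1{b_r}. \tag{6}$$

This tends to zero as $n\to\infty$, and (4) gives the asserted limit. ∎

**Correction to the statement of Theorem 6.2.** The finite-$n$ bound as displayed in Section VI follows from (6) when every $\rho_r\ge1/2$, for example when $f\ge1/2$. For general $f>0$, what is proved is (6), so $\sqrt{d/n}$ in that statement must be replaced by $\sqrt{d/(nf)}$. The limit statement of Theorem 6.2 and all other results are unaffected.
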